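\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\fmm}[1]{\bar{\mathcal{#1}}}
\newcommand{\fm}[1]{\bar{#1}}

\begin{document}

\title{A Note on Existence and Uniqueness for a Many-server Fluid Model with Time-varying Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Long and Zhang for the many-server fluid model with time-varying arrivals, and for the convolution equation behind it.
The hypotheses are theirs: a continuous service time distribution with finite mean, a Lipschitz patience time distribution, and an atomless initial state consistent with the model.
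We make explicit two conventions on the virtual buffer that their proof also uses.
With the cumulative service capacity as the unknown, the equation becomes a single contraction on any bounded time interval, with a constant that depends only on the service time distribution.
\end{abstract}

\emph{Key words: many-server queue, fluid model, abandonment, contraction, comparison principle}

\section{Introduction}

Fluid models have been a standard tool for many-server queues with general service and patience times since the work of Whitt \cite{Whitt2006}.
Their equations are implicit, so the first task is to show that they have exactly one solution.
This has been done for two kinds of models, which record either elapsed times or residual times.

For elapsed times, Kang and Ramanan \cite{KangRamanan2010}, building on \cite{KaspiRamanan2011}, prove uniqueness directly and obtain existence from a limit theorem for the stochastic system.
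Zu\~niga \cite{Zuniga2014} takes the same route for more general distributions.
Deterministic constructions are given by Liu and Whitt \cite{LiuWhitt2012}, for piecewise smooth data with locally finitely many switches between overload and underload, and by Kang \cite{Kang2014}, for service times with a density and patience times with a locally bounded hazard rate.
See \cite{KangMulticlass} for a multiclass model and \cite{KangPang} for the relations among the formulations.

For residual times, Zhang \cite{Zhang2013} treats a constant arrival rate, and Long and Zhang \cite{LongZhang} treat a time-varying one.
They need neither a service time density nor a bound on the hazard rate.
Both papers reduce the model to a scalar convolution equation.
The slope of its nonlinearity is minus the hazard rate of the patience time, which can be unbounded.
In \cite{LongZhang} the equation is therefore solved piece by piece: by a local contraction when the queue starts empty, and by renewal and Volterra theory when it does not.
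Joining the pieces takes a time-shifted model, a truncated nonlinearity and five auxiliary lemmas.
This suggests two questions.
\begin{enumerate}
\item Can the equation be solved in one step, without separating overload from underload?
\item Is there an equally direct way to recover the measure-valued model from its solution?
\end{enumerate}

We answer both, and so reprove Theorem~2.1 and Proposition~3.1 of \cite{LongZhang} under the hypotheses and conventions used there (Assumption~\ref{ass} and (C1)--(C2) below).
Let $D$ be the cumulative service capacity and $Y$ the cumulative demand net of abandonment.
The amount of fluid that has entered service is then $\min(Y,D)$.
A longer queue loses fluid faster, so the map from $D$ to $Y$ does not increase uniform distances, \emph{whatever the hazard rate}.
Capacity that is used comes back only after a service time, and this delay makes the whole loop a strict contraction.
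One comparison inequality then shows that the solution respects the first-come-first-served (FCFS) order.
Beyond basic integration theory, we use only Banach's fixed point theorem and Carath\'eodory's existence theorem for ordinary differential equations.

Several ingredients are known.
The model and its reduction to a convolution equation come from \cite{Zhang2013,LongZhang}.
The latter paper also writes a renewal equation for the fluid entering service, and uses the monotonicity of the nonlinearity for uniqueness during overload.
Level-crossing arguments like ours appear in the uniqueness proof of \cite[Section~4]{KangRamanan2010}, in \cite[Lemma~A.3]{LongZhang} and in \cite[Lemma~2.1]{KangPang}.
Successive approximation is used for the equation without abandonment in \cite{Reed2009,PuhalskiiReed2010}, a contraction built on the Skorokhod map is used for loss queues in \cite{WangChakraborty}, and the weighted norm is due to Bielecki \cite{Bielecki1956}.
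The contribution of this note is the splitting \eqref{eq:Y}--\eqref{eq:D}, which gives existence, uniqueness, continuity and monotonicity from one fixed point.

Section~\ref{sec:model} states the model and derives the theorem from the solvability of the convolution equation.
Section~\ref{sec:key} solves that equation.
The appendix contains three elementary lemmas, whose proofs use only the definitions.

\section{The Fluid Model in Residual Times}
\label{sec:model}

Write $a^+=\max(a,0)$, $a\wedge b=\min(a,b)$ and $C_x=(x,\infty)$.
The patience and service time distribution functions are $F$ and $G$.
Both vanish on $(-\infty,0]$.
Put $F^c=1-F$, $G^c=1-G$ and $S_F=\inf\{x:F(x)=1\}\in(0,\infty]$.

Fluid arrives at a locally integrable Borel rate $\lambda\ge0$, and $\fm E(t)=\int_0^t\lambda(s)ds$ for $t\in\R$.
The fluid in the buffer at time $0$ arrived during $[-\omega_0,0]$, where $0\le\omega_0<\infty$.
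Earlier arrivals play no role, so we set $\lambda=0$ on $(-\infty,-\omega_0)$.

The state at time $t$ is a pair of finite measures.
The measure $\fmm Z(t)$ on $(0,\infty)$ records the residual service times of the fluid in service.
The measure $\fmm R(t)$ on $\R$ records the residual patience times in the \emph{virtual buffer}, where fluid stays until its turn comes, even if its patience has run out.
Set
\[
\fm Q(t)=\fmm R(t)(C_0),\quad \fm Z(t)=\fmm Z(t)(C_0),\quad \fm X(t)=\fm Q(t)+\fm Z(t),\quad \fm B(t)=\fm E(t)-\fmm R(t)(\R),
\]
and abbreviate $z(t)=\fmm Z(0)(C_t)$.

\begin{definition}[Fluid model]
\label{def}
The family $\{\fmm R(t),\fmm Z(t)\}_{t\ge0}$ is a solution of the fluid model if there is a Borel function $\omega$, with $0\le\omega(t)\le t+\omega_0$, such that for all $t\ge0$
\begin{align}
\label{eq:R}
\fmm R(t)(C_x)&=\int_{t-\omega(t)}^tF^c(x+t-s)\,d\fm E(s),\quad x\in\R,\\
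\label{eq:Z}
\fmm Z(t)(C_x)&=z(x+t)+\int_0^tF^c(\omega(s))G^c(x+t-s)\,d\fm B(s),\quad x\ge0,\\
\label{eq:idle}
\fm Q(t)&=(\fm X(t)-1)^+,\qquad \fm Z(t)=\fm X(t)\wedge1,
\end{align}
with the following conventions:
\begin{itemize}
\item[\rm(C1)] $\fm B$ is continuous and locally of bounded variation;
\item[\rm(C2)] $\omega(t)\le S_F$ for all $t\ge0$.
\end{itemize}
\end{definition}

Here $\omega(t)$ is the waiting time at the head of the virtual buffer.
Letting $x\to-\infty$ in \eqref{eq:R} gives $\fm B(t)=\fm E(t-\omega(t))$.
This is Definition~2.1 of \cite{LongZhang}, where the two conventions are implicit.
The chain rule in (2.13) of that paper presupposes (C1).
The formula $\omega(t)=F_{d,t}^{-1}(\fm Q(t))$, used there to reach (2.17), implies (C2).
We return to both conventions at the end of this section.

\begin{assumption}
\label{ass}
$G$ is continuous with mean $1/\mu<\infty$, and $F$ is Lipschitz with constant $L_F$.
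The measure $\fmm Z(0)$ has no atoms, $\fmm R(0)$ is given by \eqref{eq:R} with $\omega_0$ in place of $\omega(0)$, and \eqref{eq:idle} holds at $t=0$.
\end{assumption}

This assumption is in force throughout.
It makes $z$ continuous and non-increasing, with $z\le1$.
We fix a Borel density $f$ of $F$ with $0\le f\le L_F$ that vanishes outside $(0,S_F)$.

\subsection{Analysis of the Model}

\paragraph{Reduction to one equation.}
Following \cite{LongZhang}, define for $t,x\ge0$
\[
F_t(x)=\int_{t-x}^tf(t-s)\,d\fm E(s),\qquad
F_{d,t}(x)=\int_{t-x}^tF^c(t-s)\,d\fm E(s).
\]
The function $F_{d,t}(x)$ is continuous in $(t,x)$ and non-decreasing in $x$.
For $x\ge(t+\omega_0)\wedge S_F$ it equals its maximum $N_{F,t}=F_{d,t}(t+\omega_0)$.
Since $F^c>0$ on $[0,S_F)$,
\begin{equation}
\label{eq:flat}
x,x'\le S_F\ \text{ and }\ F_{d,t}(x)=F_{d,t}(x')\quad\Longrightarrow\quad \fm E(t-x)=\fm E(t-x').
\end{equation}
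Let $F_{d,t}^{-1}(y)=\min\{x\ge0:F_{d,t}(x)\ge y\}$ for $0\le y\le N_{F,t}$, and put
\[
H_t(y)=\lambda(t)-F_t\big(F_{d,t}^{-1}(y\wedge N_{F,t})\big),\quad y\ge0.
\]
This is the arrival rate minus the abandonment rate when the queue has length $y$.
Write $(G*V)(t)=\int_0^tV(t-s)\,dG(s)$.
If $V$ is continuous and locally of bounded variation, Fubini's theorem gives
\begin{equation}
\label{eq:parts}
V(0)G^c(t)+\int_0^tG^c(t-s)\,dV(s)=V(t)-(G*V)(t).
\end{equation}
To any locally bounded Borel function $\fm X$ we attach the functions
\begin{equation}
\label{eq:qYA}
q=(\fm X-1)^+,\qquad Y(t)=\fm Q(0)+\int_0^tH_s(q(s))\,ds,\qquad A=Y-q.
\end{equation}

Now take a solution of the fluid model.
By \eqref{eq:R} and \eqref{eq:idle}, $q(t)=\fm Q(t)=F_{d,t}(\omega(t))$.
The mass balance for the queue (Lemma~\ref{lem:balance}) then identifies $A$ as the fluid that has entered service:
\begin{equation}
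\label{eq:entry}
A(t)=\int_0^tF^c(\omega(s))\,d\fm B(s).
\end{equation}
Hence \eqref{eq:Z} and \eqref{eq:parts} give $\fm Z=z+A-G*A$.
Adding $q$, we obtain
\begin{equation}
\label{eq:short}
\fm X=z+Y-G*A.
\end{equation}
Let $G_e(x)=\mu\int_0^xG^c(s)ds$.
By \eqref{eq:parts} with $V=Y$, a locally bounded Borel function $\fm X$ satisfies \eqref{eq:short} if and only if it satisfies the \emph{key equation} of \cite{LongZhang},
\begin{equation}
\label{eq:key}
\begin{split}
\fm X(t)=z(t)+\fm Q(0)G^c(t)&+\frac1\mu\int_0^tH_{t-s}\big((\fm X(t-s)-1)^+\big)\,dG_e(s)\\
&+\int_0^t(\fm X(t-s)-1)^+\,dG(s).
\end{split}
\end{equation}

\paragraph{Existence and uniqueness.}
Proposition~\ref{prop} in Section~\ref{sec:key} shows that \eqref{eq:key} has exactly one solution, that this solution is continuous, and that the associated $A$ is non-decreasing.
The theorem follows from these facts.

\begin{theorem}[Existence and uniqueness]
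\label{thm}
Let Assumption~\ref{ass} hold, and let $\omega_0\le S_F$ in accordance with {\rm(C2)}.
Then the fluid model of Definition~\ref{def} has exactly one solution with the given initial state.
For this solution $\fm B$ is non-decreasing.
\end{theorem}

\begin{proof}
\emph{Uniqueness.}
The total content $\fm X$ of any solution satisfies \eqref{eq:key}, so $\fm X$, $q$ and $A$ are determined by the data.
Then \eqref{eq:Z} and \eqref{eq:entry} determine $\fmm Z$.
By (C2) and \eqref{eq:flat}, the equation $F_{d,t}(\omega(t))=q(t)$ determines $t-\omega(t)$ up to an interval in which no fluid arrives.
So \eqref{eq:R} determines $\fmm R(t)$.

\emph{Existence.}
Let $\fm X$ solve \eqref{eq:key}, and define $q,Y,A$ by \eqref{eq:qYA}.
Since $\fm X(0)=z(0)+\fm Q(0)$, Assumption~\ref{ass} gives $q(0)=\fm Q(0)=F_{d,0}(\omega_0)$.
For $t\ge r^+$ let
\[
P_r(t)=F_{d,t}(t-r),
\]
the amount of fluid that arrived in $[r,t]$ and whose patience has not run out at time $t$.
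We claim that, for $t_0\ge r^+$,
\begin{equation}
\label{eq:fcfs}
q(t_0)\le P_r(t_0)\quad\Longrightarrow\quad q(t)\le P_r(t)\ \text{ for all }t\ge t_0.
\end{equation}
Indeed, \eqref{eq:qYA} and Lemma~\ref{lem:H}(iii) give
\[
d(q-P_r)(t)=\big[H_t(q(t))-H_t(P_r(t))\big]dt-dA(t).
\]
As $H_t$ is non-increasing and $A$ is non-decreasing, $q-P_r$ is non-increasing on every interval on which it is positive.
Lemma~\ref{lem:barrier} yields \eqref{eq:fcfs}.

Apply \eqref{eq:fcfs} first with $t_0=0$ and $r=-\omega_0$.
It gives $q(t)\le N_{F,t}$, so we may define $\omega(t)=F_{d,t}^{-1}(q(t))$.
Then
\[
F_{d,t}(\omega(t))=q(t),\qquad 0\le\omega(t)\le(t+\omega_0)\wedge S_F.
\]
Apply it next with any $t_0\ge0$ and $r=t_0-\omega(t_0)$.
It gives $\omega(t)\le t-r$ for $t\ge t_0$.
Thus $t-\omega(t)$ is non-decreasing, and so is $\fm B(t):=\fm E(t-\omega(t))$.
In particular $\omega$ is Borel and has one-sided limits.
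By continuity $F_{d,t}(\omega(t\pm))=q(t)$, so \eqref{eq:flat} shows that $\fm B$ is continuous.
Hence (C1) and (C2) hold.

Since $\fm E$ and $\fm B$ are non-decreasing, \eqref{eq:R} and \eqref{eq:Z} now define finite measures, with $\fmm R(t)(\R)=\fm E(t)-\fm B(t)$ and $\fm Q=q$.
They have the prescribed initial values; for $\fmm R(0)$, use \eqref{eq:flat} with $x=\omega(0)$ and $x'=\omega_0$.
Lemma~\ref{lem:balance} gives \eqref{eq:entry}.
Therefore, by \eqref{eq:Z}, \eqref{eq:parts} and \eqref{eq:short},
\[
\fm Z=z+A-G*A=\fm X-q=\fm X\wedge1.
\]
So $\fm Q+\fm Z=\fm X$ and \eqref{eq:idle} holds.
\end{proof}

\paragraph{The role of the conventions.}
These comments are not used in the proofs.
Convention (C2) is empty when $S_F=\infty$, and the uniqueness of $\fm X$ and $\fmm Z$ was proved without it.
It cannot be dropped for $\fmm R$, because \eqref{eq:R}--\eqref{eq:idle} do not say when fluid older than $S_F$ leaves the virtual buffer.
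For example, let $\omega_0=0$ and $\lambda=1$ on $[0,\infty)$, let $F$ be uniform on $[0,1]$, and let $\fmm Z(0)$ be Lebesgue measure on $[3,4]$.
No fluid enters service before time $3$, and $\omega(t)=t\wedge1$ on $[0,3]$.
Replacing $\omega(t)$ by $2-|t-2|$ on $[1,3]$ preserves \eqref{eq:R}--\eqref{eq:idle} and (C1), but changes $\fmm R(2)(\R)$ from $1$ to $2$.

Given (C2), convention (C1) is automatic whenever $\fm B$ is right-continuous and non-decreasing, as a cumulative outflow should be.
A jump of $\fm B$ would remove fluid younger than $S_F$, so it would lower $\fm Q$ and raise $\fm Z$ at the same instant.
This contradicts \eqref{eq:idle}.

\section{The Convolution Equation}
\label{sec:key}

We use Carath\'eodory's theorem in the following form \cite[\S1, Theorem~1]{Filippov1988}.
Suppose that $h:[0,T]\times\R\to\R$ is measurable in $t$ and continuous in $y$, and that $|h(t,y)|\le m(t)$ for an integrable function $m$.
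Then, for every $y_0$, the equation $y(t)=y_0+\int_0^th(s,y(s))ds$ has an absolutely continuous solution on $[0,T]$.

\begin{proposition}
\label{prop}
Under Assumption~\ref{ass}, equation \eqref{eq:key} has exactly one locally bounded Borel solution $\fm X$ on $[0,\infty)$.
This solution is continuous, and the function $A$ in \eqref{eq:qYA} is non-decreasing.
\end{proposition}

\begin{proof}
It suffices to work on $[0,T]$ for an arbitrary $T$, since uniqueness makes the solutions on different intervals agree.
Let $\mathbf B$ be the Banach space of bounded Borel functions on $[0,T]$ with the norm $\|u\|=\sup_{t\le T}e^{-t}|u(t)|$.

Given $\fm X\in\mathbf B$, define $q,Y,A$ by \eqref{eq:qYA} and put $D=1+Y-\fm X$.
Then $q=(Y-D)^+$ and $A=Y\wedge D$.
So a solution of \eqref{eq:short} gives a solution of the system
\begin{align}
\label{eq:Y}
Y(t)&=\fm Q(0)+\int_0^tH_s\big((Y(s)-D(s))^+\big)\,ds,\\
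\label{eq:D}
D&=1-z+G*(Y\wedge D).
\end{align}
Conversely, if $Y,D\in\mathbf B$ solve this system, then $\fm X=1+Y-D$ solves \eqref{eq:short}.
In queueing terms, $D$ is the initially idle capacity plus the service completed so far.

\medskip\noindent
\textbf{Step 1: $Y$ is a non-expansive function of $D$.}
For each $D\in\mathbf B$, equation \eqref{eq:Y} has a solution, by Lemma~\ref{lem:H}(ii) and Carath\'eodory's theorem.
If $Y_1,Y_2$ are solutions for $D_1,D_2$, then
\begin{equation}
\label{eq:nonexp}
|Y_1(t)-Y_2(t)|\le\sup_{s\le t}|D_1(s)-D_2(s)|.
\end{equation}
To see this, fix $t$, call the right-hand side $\delta$, and let $u=Y_1-Y_2-\delta$ on $[0,t]$.
Where $u>0$ we have $Y_1-D_1>Y_2-D_2$, so $u'\le0$ almost everywhere on that set, because each $H_s$ is non-increasing.
Lemma~\ref{lem:barrier} gives $u\le0$, and \eqref{eq:nonexp} follows by symmetry.
In particular, \eqref{eq:Y} has only one solution, which we denote by $Y_D$.

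\medskip\noindent
\textbf{Step 2: the contraction.}
Define $\Phi:\mathbf B\to\mathbf B$ by $\Phi(D)=1-z+G*(Y_D\wedge D)$.
By \eqref{eq:nonexp}, the functions $Y_{D_1}\wedge D_1$ and $Y_{D_2}\wedge D_2$ differ at time $t$ by at most $e^t\|D_1-D_2\|$.
Therefore
\[
\|\Phi(D_1)-\Phi(D_2)\|\le\kappa\|D_1-D_2\|,\qquad \kappa=\int_0^\infty e^{-s}\,dG(s)<1.
\]
So $\Phi$ has exactly one fixed point, and \eqref{eq:key} has exactly one solution in $\mathbf B$.

\medskip\noindent
\textbf{Step 3: continuity and monotonicity.}
Let $\mathbf K\subset\mathbf B$ be the nonempty closed set of continuous, nonnegative, non-decreasing functions.
Take $D\in\mathbf K$ and $t_0\in[0,T]$, and put $c=Y_D(t_0)\wedge D(t_0)$.
On $[t_0,T]$ we have $D\ge c$.
Hence $Y_D'(t)=H_t(0)=\lambda(t)\ge0$ for almost every $t\ge t_0$ with $Y_D(t)<c$.
Lemma~\ref{lem:barrier}, applied to $c-Y_D$, gives $Y_D\ge c$ on $[t_0,T]$.
Thus $Y_D\wedge D$ is non-decreasing.
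It is also continuous and starts at $\fm Q(0)\wedge D(0)\ge0$, so it lies in $\mathbf K$.

Convolution with the continuous distribution $G$ preserves $\mathbf K$, and $1-z\in\mathbf K$.
Hence $\Phi(\mathbf K)\subset\mathbf K$, and the fixed point $D$ lies in $\mathbf K$.
It follows that $\fm X=1+Y_D-D$ is continuous and that $A=Y_D\wedge D$ is non-decreasing.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}
\label{lem:barrier}
Let $u$ be continuous on $[a,b]$ with $u(a)\le0$.
If $u$ is non-increasing on every open interval on which it is positive, then $u\le0$ on $[a,b]$.
\end{lemma}

\begin{proof}
Suppose $u(t)>0$, and let $s$ be the last time before $t$ with $u(s)\le0$.
Then $u>0$ on $(s,t)$, so $u(t)\le u(s)\le0$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:H}
The function $H$ has the following properties.
\begin{itemize}
\item[\rm(i)] $H_t(F_{d,t}(x))=\lambda(t)-F_t(x)$ for all $t,x\ge0$. In particular, $H_t(0)=\lambda(t)$.
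\item[\rm(ii)] $H_t(y)$ is non-increasing and continuous in $y$, and Borel in $(t,y)$. Moreover, $|H_t(y)|\le\lambda(t)+L_F\big(\fm E(t)-\fm E(-\omega_0)\big)$.
\item[\rm(iii)] The function $P_r(t)=F_{d,t}(t-r)$ satisfies $P_r(t)-P_r(t_0)=\int_{t_0}^tH_s(P_r(s))\,ds$ for $r^+\le t_0\le t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The density $f$ vanishes wherever $F^c$ does.
So $F_t$ is constant on every interval on which $F_{d,t}$ is constant, and $[F_{d,t}^{-1}(F_{d,t}(x)),x]$ is such an interval.

(ii) Monotonicity and the bound are immediate from the definition.
By (i), $H_t$ has the same range as the continuous function $\lambda(t)-F_t(\cdot)$.
This range is an interval, so the monotone function $H_t$ has no jumps.
Finally, $F_t(x)$ is Borel in $(t,x)$ by Fubini's theorem, and $F_{d,t}^{-1}(y\wedge N_{F,t})$ is Borel in $(t,y)$ because it is at most $x$ exactly when $y\wedge N_{F,t}\le F_{d,t}(x)$.

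(iii) Write $F^c(t-v)=1-\int_v^tf(s-v)ds$ and change the order of integration:
\[
P_r(t)=\int_r^tF^c(t-v)\,d\fm E(v)=\int_r^t\Big[\lambda(s)-\int_r^sf(s-v)\,d\fm E(v)\Big]ds.
\]
For $s\ge r^+$ the bracket equals $\lambda(s)-F_s(s-r)$, which is $H_s(P_r(s))$ by (i).
\end{proof}

The last lemma is the integrated form of the chain rule (2.13) in \cite{LongZhang}.
We include a proof because $\omega$ may jump and $\lambda$ and $f$ are only measurable.

\begin{lemma}
\label{lem:balance}
Let $\omega\ge0$ be a Borel function such that $\fm B(t)=\fm E(t-\omega(t))$ satisfies {\rm(C1)}, and let $q(t)=F_{d,t}(\omega(t))$.
Then
\[
\int_0^tF^c(\omega(u))\,d\fm B(u)=q(0)+\int_0^tH_s(q(s))\,ds-q(t).
\]
\end{lemma}

\begin{proof}
Put $\tau(u)=u-\omega(u)$ and $r=\tau(0)$.
For every bounded Borel function $\phi$ we have, with oriented integrals,
\begin{equation}
\label{eq:subst}
\int_0^s\phi(\tau(u))\,d\fm B(u)=\int_r^{\tau(s)}\phi(v)\,d\fm E(v).
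\end{equation}
This comes from the substitution rule $\int_a^b\psi(V)\,dV=\int_{V(a)}^{V(b)}\psi(y)\,dy$, valid for continuous $V$ of bounded variation and bounded Borel $\psi$.
Indeed, let $N$ be the countable set of values that $\fm E$ takes more than once.
The rule with $\psi=1_N$ shows that the measures $1_N(\fm B)\,d\fm B$ and $1_N(\fm E)\,d\fm E$ vanish.
Now take $\psi=\phi\circ\fm E^{-1}$ on $\fm E(\R)\setminus N$ and $\psi=0$ elsewhere.
Both sides of \eqref{eq:subst} then equal $\int_{\fm B(0)}^{\fm B(s)}\psi(y)\,dy$.

Integrate the identity $F^c(\omega(u))=F^c(t-\tau(u))+\int_u^tf(s-\tau(u))\,ds$ against $d\fm B(u)$ over $[0,t]$.
By Fubini's theorem, \eqref{eq:subst} and Lemma~\ref{lem:H}(i),
\begin{align*}
\int_0^tF^c(\omega(u))\,d\fm B(u)
&=\int_r^{\tau(t)}F^c(t-v)\,d\fm E(v)+\int_0^t\!\int_r^{\tau(s)}f(s-v)\,d\fm E(v)\,ds\\
&=P_r(t)-q(t)+\int_0^t\big[H_s(q(s))-H_s(P_r(s))\big]ds.
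\end{align*}
By Lemma~\ref{lem:H}(iii), the terms containing $P_r$ add up to $P_r(0)=q(0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bielecki1956}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl. III} 4 (1956), 261--264.

\bibitem{Filippov1988}
A.~F. Filippov.
\emph{Differential Equations with Discontinuous Righthand Sides}.
Kluwer, 1988.

\bibitem{Kang2014}
W.~Kang.
Existence and uniqueness of a fluid model for many-server queues with abandonment.
\emph{Oper. Res. Lett.} 42 (2014), 478--483.

\bibitem{KangMulticlass}
W.~Kang.
Well-posedness and sensitivity analysis of a fluid model for multiclass many-server queues with abandonment under global FCFS discipline.
\emph{Math. Oper. Res.}, doi:10.1287/moor.2023.0386.

\bibitem{KangPang}
W.~Kang and G.~Pang.
Equivalence of fluid models for $G_t/GI/N+GI$ queues.
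arXiv:1502.00346, 2015.

\bibitem{KangRamanan2010}
W.~Kang and K.~Ramanan.
Fluid limits of many-server queues with reneging.
\emph{Ann. Appl. Probab.} 20 (2010), 2204--2260.

\bibitem{KaspiRamanan2011}
H.~Kaspi and K.~Ramanan.
Law of large numbers limits for many-server queues.
\emph{Ann. Appl. Probab.} 21 (2011), 33--114.

\bibitem{LiuWhitt2012}
Y.~Liu and W.~Whitt.
The $G_t/GI/s_t+GI$ many-server fluid queue.
\emph{Queueing Syst.} 71 (2012), 405--444.

\bibitem{LongZhang}
Z.~Long and J.~Zhang.
A note on many-server fluid models with time-varying arrivals.
arXiv:1806.00773, 2018.

\bibitem{PuhalskiiReed2010}
A.~A. Puhalskii and J.~E. Reed.
On many-server queues in heavy traffic.
\emph{Ann. Appl. Probab.} 20 (2010), 129--195.

\bibitem{Reed2009}
J.~Reed.
The $G/GI/N$ queue in the Halfin--Whitt regime.
\emph{Ann. Appl. Probab.} 19 (2009), 2211--2269.

\bibitem{WangChakraborty}
M.~Wang and P.~Chakraborty.
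Volterra-Skorokhod reflection and fluid limits of loss queues.
arXiv:2610.22607, 2026.

\bibitem{Whitt2006}
W.~Whitt.
Fluid models for multiserver queues with abandonments.
\emph{Oper. Res.} 54 (2006), 37--54.

\bibitem{Zhang2013}
J.~Zhang.
Fluid models of many-server queues with abandonment.
\emph{Queueing Syst.} 73 (2013), 147--193.

\bibitem{Zuniga2014}
A.~W. Zu\~niga.
Fluid limits of many-server queues with abandonments, general service and continuous patience time distributions.
\emph{Stochastic Process. Appl.} 124 (2014), 1436--1468.

\end{thebibliography}

\end{document}
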